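# Memory of Tamper-Tolerant Diagnosers under Cost Constraints: A Threshold at Twice the Optimal Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the memory that a deterministic diagnoser needs when an attacker can delete, insert, and substitute observed symbols at a total cost of at most $C$. The plant is a fixed $n$-state automaton that is diagnosable for every budget, and $C$ grows. Least-cost state estimation attains the optimal worst-case detection delay with one cost counter per plant state, hence with $O(C^n)$ states. We show that a single counter, hence $O(C)$ states, attains twice the optimal delay up to an additive constant. If the costs form a metric, it attains the optimal delay itself up to an additive constant. For general costs, the factor two is a sharp threshold. For every fixed factor below two, there are plants for which every diagnoser achieving that factor has $C^{\Omega(n)}$ states, even with eight observable events and unit-cost substitutions only. The proof rests on a lower bound for automata that approximate counters subject to copying.

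## I. Introduction

A diagnoser for a discrete event system must announce each fault within a bounded delay and must never raise a false alarm [1]. When the observations can be corrupted, one abnormal symbol may not justify an alarm, and evidence has to be accumulated. The memory needed to hold this evidence depends on the strength of the attacker.

Li, Hadjicostis, Wu, and Li [2] assign a positive cost to each permitted deletion, insertion, and substitution, and give the attacker a budget $C$. Their estimator records, for each plant state, the least cost of explaining the received sequence. They verify diagnosability with a verifier in the style of [3], and they characterize the plants that some finite budget renders non-diagnosable. The verification problem is developed further in [4], [5].

This paper asks how many of the estimator's cost counters are needed for diagnosis. To our knowledge, the question has not been considered.

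The closest automata-theoretic result concerns exact recognition. The strings within an additive distance $C$ of an $n$-state language require $(C+2)^n$ deterministic states in the worst case [6]. This gives no lower bound for diagnosers, whose verdict is unconstrained between a fault and its deadline. Haar *et al.* [7] show that, in active diagnosis without attacks, accepting twice the minimal delay can save much memory. Their bounds concern the size of the plant. Ours concern the budget, and our factor two arises because the normal and the faulty explanation of an observation may each spend $C$.

Our construction normalizes cost vectors as in weighted determinization [8] and saturates their entries, as is customary for path metrics in Viterbi decoders. The new part is its delay guarantee. Our lower bound builds on work on deterministic approximate counting. Ajtai *et al.* [9] label memory states by the extreme counts that reach them. Wang [10] uses the scarcity of such labels to prove that approximating $k$ parallel counts over $T$ steps within $T/3$ requires $T^{\Omega(k)}$ states. We need a bound for the easier task of telling a count near $0$ from a count near $T$. We obtain it for counters that can be copied, by combining these labels with random thresholds and selection on several time scales.

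For plants that are diagnosable under every budget, the contributions are the following.

1) A diagnoser with one cost counter has at most twice the optimal delay, and has the optimal delay for metric costs, in both cases up to an additive constant (Theorem 1).

2) For each delay factor $1\le\lambda<2$, some $n$-state plants require $\Omega(C^k)$ diagnoser states, where
$$k\ \ge\ \frac{n}{16\log_2\bigl(24/(2-\lambda)\bigr)}-2 .$$
An exponent linear in $n$, with a smaller constant, is also required under unit costs (Theorem 2).

3) Consequently, the worst-case exponent of $C$ is exactly $1$ for $\lambda\ge2$ and is $\Theta(n)$ for each fixed $\lambda<2$ (Corollary 1).

## II. Background and Preliminaries

The plant is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with $n=|X|$ and $X_0\neq\emptyset$. Its observable events form $\Sigma_o$. Its fault events are unobservable and are treated as one class. Let $\Sigma_\varepsilon=\Sigma_o\cup\{\varepsilon\}$, where $\varepsilon$ is the empty string.

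A *cost table* is a map $\kappa:\Sigma_\varepsilon\times\Sigma_\varepsilon\to\mathbb N\cup\{\infty\}$ that vanishes exactly on the diagonal. The entry $\kappa(\sigma,b)$ is the cost of delivering $b$ in place of $\sigma$, and $\infty$ marks an impossible attack. The table is *metric* if it is symmetric and satisfies the triangle inequality. The Hamming and Levenshtein tables are metric.

**Definition 1.** A *move* from $x$ to $x'$ has one of the following forms, and its cost must be finite:

- an unobservable event $\sigma$ with $x'\in\delta(x,\sigma)$, with output $\varepsilon$ and cost $0$;
- an observable event $\sigma$ with $x'\in\delta(x,\sigma)$, with an output $b\in\Sigma_\varepsilon$ and cost $\kappa(\sigma,b)$;
- an insertion, with $x'=x$, an output $b\in\Sigma_o$, and cost $\kappa(\varepsilon,b)$.

A *walk* is a finite sequence of consecutive moves, whose outputs are concatenated and whose costs are added. A *run* is a walk starting in $X_0$. A walk is *faulty* if it contains a fault event and *normal* otherwise. The *age* of a faulty run is the number of plant events after its first fault.

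These moves are essentially the transitions of the corrupted system of [2]. We cap costs at $C$, whereas [2] caps them at $C+1$.

**Definition 2.** A $(C,d)$-*diagnoser* is a complete deterministic finite automaton (DFA) over $\Sigma_o$ that

- rejects the output of every normal run of cost at most $C$, and
- accepts (raises an alarm on) the output of every faulty run of cost at most $C$ and age at least $d$.

The *optimal delay* $d^*(C)$ is the least $d\in\mathbb N$ for which a $(C,d)$-diagnoser exists, or $\infty$ if there is none. The plant is *diagnosable for every budget* if $d^*(C)<\infty$ for all $C$.

Let $e_w(x)$ be the least cost of a normal run with output $w$ that ends in $x$. For $b\in\Sigma_o$, let $W_b(x,x')$ be the least cost of a normal walk from $x$ to $x'$ with output $b$. Empty minima are $\infty$. Then
$$e_{wb}(x')=\min_{x\in X}\bigl(e_w(x)+W_b(x,x')\bigr).\tag{1}$$
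This is the least-cost estimator of [2], applied to the normal behavior. Merging all values above $C$ gives a DFA with at most $(C+2)^n$ states that rejects exactly the outputs of normal runs of cost at most $C$. Every diagnoser must reject these strings, so this DFA attains $d^*(C)$ whenever that value is finite.

**Example 1.** Let the initial state $0$ have a self-loop $\beta$ and a fault transition to a state $1$ with a self-loop $\alpha$. If the only attack replaces $\beta$ by $\alpha$ at unit cost, the normal explanation pays for every symbol after the fault, and $d^*(C)=C+1$. If the reverse substitution is also available at unit cost, the two explanations can share the expense, and $d^*(C)=2C+1$.

**Diagnoser Memory Problem.** Given a plant that is diagnosable for every budget and a factor $\lambda\ge1$, how fast must the number of states of a $(C,\lambda d^*(C)+O(1))$-diagnoser grow with $C$?

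Constants in asymptotic statements about $C$ may depend on the plant and the cost table.

## III. Diagnosis Delay under Attacks

In this section, we relate the delay to the cycles of a variant of the modified verifier of [2].

**Definition 3.** The vertices of the graph $V$ are the pairs $(x,y)$ such that some normal run ending in $x$ and some faulty run ending in $y$ have the same output. No bound is placed on their costs. An edge from $(x,y)$ is one of the following:

- a normal move from $x$ with output $\varepsilon$, while $y$ stays fixed;
- a move from $y$ with output $\varepsilon$, while $x$ stays fixed;
- a normal move from $x$ together with a move from $y$ having the same output $b\in\Sigma_o$.

For a path $\pi$, let $l(\pi)$ and $r(\pi)$ be the costs of its left and right walks, and let $\tau(\pi)$ be the number of plant events in its right walk. The *confusion rate* is
$$\rho=\min\Bigl\{\frac{l(Z)+r(Z)}{\tau(Z)} : Z\text{ is a simple cycle of }V,\ \tau(Z)>0\Bigr\}.$$

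If $(x,y)$ is a vertex, a normal walk from $x$ and a walk from $y$ with equal outputs can be interleaved into a path of $V$. Every path decomposes into a simple path with fewer than $n^2$ edges and simple cycles with at most $n^2$ edges each. Hence, if $\rho<\infty$, every path satisfies
$$l(\pi)+r(\pi)\ \ge\ \rho\,\bigl(\tau(\pi)-n^2\bigr).\tag{2}$$

**Proposition 1.** If $\rho=0$, then $d^*(C)=\infty$ for large $C$. If $0<\rho<\infty$, then $d^*(C)\ge C/\rho-O(1)$. If in addition $\kappa$ is metric, then $d^*(C)\ge 2C/\rho-O(1)$.

*Proof.* Let $Z$ attain $\rho$. Fix a normal and a faulty run with equal outputs that reach a vertex of $Z$, and let $c_0$ bound both costs. Let $C\ge c_0$.

If $\rho=0$, repeating $Z$ gives confused faulty runs of arbitrary age at no further cost. This is the obstruction identified in [2].

Otherwise, put $k=\lfloor (C-c_0)/(\rho\tau(Z))\rfloor$. After $k$ traversals of $Z$, the two runs have equal outputs and cost at most $C$ each. Thus $d^*(C)>k\tau(Z)$.

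Now let $\kappa$ be metric. For an edge of $Z$ with output $b$, let $\sigma$ and $\sigma'$ be the observable events executed on the left and right, taking $\varepsilon$ when there is none. The two costs of the edge are $\kappa(\sigma,b)$ and $\kappa(\sigma',b)$, and their sum is at least $\kappa(\sigma,\sigma')=\kappa(\sigma',\sigma)$. So, keeping the plant events of one traversal, we can leave either side untampered and edit the other to match it at cost at most $\rho\tau(Z)$. Charging $k$ traversals to each side gives $d^*(C)>2k\tau(Z)$. ∎

Some plants need no counter. The *subset diagnoser* stores $\{x:e_w(x)<\infty\}$ and raises an alarm when this set is empty. It has at most $2^n$ states and never raises a false alarm.

**Proposition 2.** Let $\rho>0$.

1) If some simple cycle $Z$ has $\tau(Z)>0$ and $r(Z)=0$, every $(C,d)$-diagnoser has $\Omega(C)$ states, whatever $d$ is.

2) Otherwise, the subset diagnoser is a $(C,n^2(C+1))$-diagnoser. If $\rho=\infty$, it is a $(C,n^2)$-diagnoser.

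*Proof.* 1) Let $w$ be the common output of a normal and a faulty run that reach $Z$ at cost at most $c_0$ each. Let $s$ be the output of $Z$, and note that $l(Z)>0$. For $C\ge c_0$, the string $ws^i$ must be rejected when $i\le (C-c_0)/l(Z)$ and accepted when $i$ is large. If two of these rejected strings led to the same state, all later strings $ws^i$ would be rejected. So they lead to distinct states.

2) Suppose that a faulty run of cost at most $C$ causes no alarm. Some normal run has the same output, so $V$ has a path $\pi$ with $r(\pi)\le C$ and with $\tau(\pi)$ equal to the age. Its decomposition contains at most $C$ cycles with $\tau>0$, and none if $\rho=\infty$. Both bounds follow. ∎

## IV. Diagnosis with a Single Cost Counter

Suppose that $0<\rho<\infty$, and set $K=\lceil\rho n^2\rceil$. The algorithm below follows (1), but lowers every finite entry that exceeds the minimum by more than $K$. It stores the minimum $\mu$ and a vector of offsets $z\in\{0,\dots,K,\infty\}^X$. Write $[v]_K=\min(v,K)$ for finite $v$, and $[\infty]_K=\infty$.

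**Algorithm 1** (Clipped least-cost diagnoser).

1. Set $\mu:=0$ and $z(x):=[e_\varepsilon(x)]_K$ for all $x$.
2. On receiving $b$, compute $f(x'):=\min_x\bigl(z(x)+W_b(x,x')\bigr)$ for all $x'$, and let $\nu:=\min_{x'}f(x')$.
3. If $\mu+\nu>C$, enter a permanent alarm state.
4. Otherwise, set $\mu:=\mu+\nu$ and $z(x):=[f(x)-\nu]_K$ for all $x$, and return to Step 2.

The budget appears only in Step 3. Clipping in effect allows the normal explanation to jump to another feasible state for a fee $K$. The proof shows that this fee covers whatever the jump can save.

**Theorem 1.** If $0<\rho<\infty$, Algorithm 1 is a $\bigl(C,\lfloor 2C/\rho\rfloor+n^2+1\bigr)$-diagnoser with at most $(C+1)(K+2)^n+1$ states.

Consequently, every plant that is diagnosable for every budget has diagnosers with $O(C)$ states and delay $2d^*(C)+O(1)$. If $\kappa$ is metric, their delay is $d^*(C)+O(1)$.

*Proof.* The state count is immediate. For an input $b_1b_2\cdots$, let $f_j=\mu+z$ after $j$ symbols, as long as there has been no alarm. By induction and (1), we have $0\le f_j\le e_{b_1\cdots b_j}$, and the two vectors are finite at the same states. An alarm at a string $w$ therefore implies $\min_x e_w(x)>C$, and this inequality persists for all extensions of $w$. Thus there are no false alarms.

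Consider a faulty run of cost at most $C$ and age $D$ whose output $b_1\cdots b_N$ causes no alarm. Let $b_1\cdots b_{j_0}$ be its output up to the first fault.

*Claim.* If $j_0\le j\le N$ and $f_j(x)<\infty$, there are indices $j_0\le j_1\le\dots\le j_{k+1}=j$ and normal walks $\pi_0,\dots,\pi_k$ such that:

- $\pi_i$ starts at a state where $f_{j_i}$ is finite and has output $b_{j_i+1}\cdots b_{j_{i+1}}$;
- $\pi_k$ ends in $x$;
- the total cost of the walks, plus $kK$, is at most $f_j(x)$.

For $j=j_0$, take $k=0$ and the empty walk at $x$. For $j>j_0$, let
$$f'(x')=\min_{x''}\bigl(f_{j-1}(x'')+W_{b_j}(x'',x')\bigr).$$
Whenever $f'(x')$ is finite, take the family of walks for a minimizing $x''$ and extend its last walk. This gives a family for $x'$ with bound $f'(x')$, which settles the case $f_j(x)=f'(x)$. In the other case, $f_j(x)=f'(x')+K$ for a minimizer $x'$ of $f'$. We then take the family for $x'$ and append the empty walk at $x$, which raises $k$ by one. This proves the claim.

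Apply the claim with $j=N$ and a state $x$ such that $f_N(x)\le C$. Cut the part of the faulty run after its first fault into $k+1$ walks with the same outputs as $\pi_0,\dots,\pi_k$. Each pair of corresponding walks starts at a vertex of $V$, because $f_{j_i}$ and $e_{b_1\cdots b_{j_i}}$ are finite at the same states. Summing (2) over these $k+1$ paths gives
$$(C-kK)+C\ \ge\ \rho\bigl(D-(k+1)n^2\bigr).$$
Since $K\ge\rho n^2$, it follows that $D\le 2C/\rho+n^2$. This proves the delay bound.

Finally, diagnosability for every budget implies $\rho>0$ by Proposition 1. If $\rho<\infty$, compare the delay bound with that proposition. If $\rho=\infty$, use the subset diagnoser of Proposition 2. ∎

## V. Diagnosis below Twice the Optimal Delay

In this section, we first prove a lower bound for an auxiliary counting problem. We then construct plants whose fast diagnosers must solve it.

### A. Counters that can be copied

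Fix $a\ge1$ and consider $m=4a$ registers. Registers $1,\dots,a$ are *idle*, and the other $3a$ are *counting*. A letter is a map $\varphi:\{1,\dots,m\}\to\{1,\dots,m\}$. On reading $\varphi$, each register $g$ simultaneously copies register $\varphi(g)$, and then the counting registers are incremented:
$$\mathrm{val}_\varepsilon(g)=0,\qquad \mathrm{val}_{w\varphi}(g)=\mathrm{val}_w(\varphi(g))+\mathbf 1_{g>a}.$$

**Proposition 3.** For all integers $a,h\ge1$ and every $\eta>0$, there is $c>0$ such that the following holds for all large $T$. If a DFA over these letters has at most $c\,T^{(a+1)/(h+1)-1}$ states, then there are a register $g$ and two words $w,w'$ of length $T$ that lead to the same state and satisfy
$$\mathrm{val}_w(g)\ge(1-2^{-h})T,\qquad \mathrm{val}_{w'}(g)\le\eta T.$$

*Proof.* Let the DFA have $M$ states. Define $L_g(i,q)$ as the least value of $\mathrm{val}_w(g)$ over the words $w$ of length $i$ that lead to state $q$. If $\varphi$ takes $q$ to $q'$, then
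$$L_g(i+1,q')\le L_{\varphi(g)}(i,q)+\mathbf 1_{g>a}.\tag{3}$$
We construct $w$ while keeping these labels below small thresholds. A label can be prevented from growing by copying its register into an idle one, at the price of a missed increment in $w$. Random thresholds make this necessary for few registers at a time, and selection among copies reduces the price.

*Step 1: Choice of thresholds.* Put
$$t=\lfloor T^{1/(h+1)}\rfloor,\qquad B=\lfloor\eta t/(2h+1)\rfloor,$$
with $T$ large enough that $t\ge2$ and $B\ge1$. Take a forest of $a$ complete binary trees, with roots at level $h$ and leaves at level $0$. For each node $u$ of level $j$, choose $\xi_u$ independently and uniformly from $\{1,\dots,Bt^j\}$. Define
$$\theta_u(i)=\sum_{v}\xi_v+\sum_{j=1}^{h}Bt^{j-1}\lfloor i/t^j\rfloor,$$
where $v$ ranges over $u$ and its ancestors. Since $t^h\le T/t$,
$$\theta_u(T)\le(2h+1)BT/t\le\eta T.\tag{4}$$

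Call a node $u$ of level $j$ *hit* at $(i,q)$ if some register $g$ satisfies
$$\theta_u(i)\le L_g(i,q)<\theta_u(i)+t^j.$$
The labels depend only on the DFA. Reveal the variables $\xi_u$ one at a time, in order of decreasing level. Given all earlier variables, at most $mt^j$ of the $Bt^j$ values of $\xi_u$ make $u$ hit. Hence any $a+1$ given nodes are all hit at a given $(i,q)$ with probability at most $(m/B)^{a+1}$.

There are fewer than $a2^{h+1}$ nodes. So the probability that more than $a$ nodes are hit at some $(i,q)$ with $i<T$ is at most
$$TM\bigl(a2^{h+1}m/B\bigr)^{a+1}.$$
Since $B=\Theta(T^{1/(h+1)})$, this is below $1$ for a suitable $c$. Fix thresholds for which at most $a$ nodes are hit at each such $(i,q)$.

*Step 2: Invariants.* At time $i$, we have a word $w_i$ of length $i$ leading to a state $q_i$, and a set of *live* nodes. This set contains the roots and is closed under taking parents. Each live node has either two live children or none, and in the latter case it is called *terminal*.

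Each live node $u$ holds a register $g(u)$. Write
$$L(u)=L_{g(u)}(i,q_i),\qquad \mathrm{loss}(u)=i-\mathrm{val}_{w_i}(g(u)).$$
We maintain three invariants.

- **(I1)** Every live node of level $j$ has $L(u)\le\theta_u(i)+(i\bmod t^j)$. Every terminal node has $L(u)\le\theta_u(i)$.
- **(I2)** The loss of a live child is at least the loss of its parent.
- **(I3)** The potential $\Phi=\sum_{u\text{ terminal}}2^{\mathrm{level}(u)}\,\mathrm{loss}(u)$ is at most $ai$.

At time $0$, only the roots are live, they hold arbitrary registers, and the invariants hold. We will use the fact that the weights $2^{\mathrm{level}(v)}$ of the terminal nodes $v$ in the subtree of a live node $u$ sum to $2^{\mathrm{level}(u)}$.

*Step 3: From time $i$ to time $i+1$.* We perform four operations.

*(a) Prune.* Remove all proper descendants of each live node with $L(u)<\theta_u(i)$. This preserves (I1) and (I2), and by (I2) it does not increase $\Phi$. Call a remaining node *active* if $L(u)\ge\theta_u(i)$. By (I1), active nodes are hit at $(i,q_i)$, so there are at most $a$ of them. Every remaining nonterminal node is active.

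*(b) Branch.* For each active terminal node $u$ of positive level, make both children live and give them the register of $u$. This preserves (I2) and $\Phi$. A new child $v$ satisfies $L(v)=L(u)\le\theta_u(i)<\theta_v(i)$, so it is not active. Only active nodes have live children, so at most $3a$ nodes are live. Every terminal node is now either an active leaf or satisfies $L(u)\le\theta_u(i)-1$.

*(c) Emit.* Assign distinct idle registers to the active leaves and distinct counting registers to all other live nodes. Append a letter $\varphi$ that maps the new register of each live node to its old one.

An active leaf gains one unit of loss, and by (3) its label does not increase. Every other node keeps its loss, and its label increases by at most one. Thus (I2) holds and $\Phi$ increases by at most $a$. With the labels now evaluated at $(i+1,q_{i+1})$, terminal nodes satisfy $L(u)\le\theta_u(i)$. The other live nodes of level $j$ satisfy
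$$L(u)\le\theta_u(i)+(i\bmod t^j)+1.\tag{5}$$

*(d) Select.* Let $J\le h$ be the largest integer such that $t^J$ divides $i+1$. For each nonterminal live node $u$ of level $J$, choose a terminal descendant $v$ of least loss. Give $u$ the register of $v$, and remove all proper descendants of $u$.

The loss of $u$ does not decrease, so (I2) holds. By the choice of $v$, the potential does not increase, so (I3) holds. The new label of $u$ satisfies
$$L(u)\le\theta_v(i)\le\theta_u(i)+\sum_{j=0}^{J-1}Bt^j=\theta_u(i+1).$$
The other terminal nodes satisfy (I1) because thresholds do not decrease with time. Every remaining nonterminal node has a level $j>J$, for which $(i+1)\bmod t^j=(i\bmod t^j)+1$. So (5) gives (I1) for these nodes as well.

*Step 4: Conclusion.* At time $T$, the weights of the terminal nodes sum to $a2^h$. By (I3), some terminal node $u$ has loss at most $2^{-h}T$. Take $w=w_T$ and $g=g(u)$. By (I1) and (4), we have $L_g(T,q_T)\le\eta T$, and the definition of this label provides $w'$. ∎

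### B. A family of plants

Let $O$ consist of four maps of $\{1,\dots,m\}$: the identity $\iota$, a cyclic shift by one, the transposition of $1$ and $2$, and the map that sends $2$ to $1$ and fixes everything else. It is classical that the last three generate all maps of $\{1,\dots,m\}$. Padding with $\iota$, there is therefore an integer $\Lambda_0\ge1$ such that every map is a composition of exactly $\Lambda_0$ members of $O$.

**Definition 4.** Let $h\ge2$ and $R=2^h$. The observable events are the members of $O$ and $\alpha,\beta,\gamma,\gamma',\zeta$. The only unobservable event is the fault $\sigma_f$. The only attacks are the substitutions with
$$\kappa(\beta,\alpha)=\kappa(\gamma,\alpha)=1,\qquad\kappa(\gamma',\alpha)=R.$$
We use four strings of a common length $p-1$, called *tags*, in one of two versions. The unit-cost version omits $\gamma'$ from the alphabet.

| Version | $p$ | $s_0$ | $s_N$ | $s_F$ | $s_F'$ |
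|---|---|---|---|---|---|
| weighted | $2$ | $\alpha$ | $\beta$ | $\gamma$ | $\gamma'$ |
| unit-cost | $R+1$ | $\alpha^R$ | $\beta\alpha^{R-1}$ | $\gamma\alpha^{R-1}$ | $\gamma^R$ |

In both versions, turning $s_N$, $s_F$, and $s_F'$ into $s_0$ costs $1$, $1$, and $R$, respectively.

The plant $G_{a,h}$ has main states $x_g,y_g$ for $1\le g\le m$, and $x_*,y_*$. Its initial states are $x_1,\dots,x_m$. A *step* is a chain of $p$ transitions that spells a member of $O$ followed by a tag. For every $\psi\in O$, the plant has the steps
$$x_{\psi(g)}\xrightarrow{\psi s_N}x_g,\qquad y_{\psi(g)}\xrightarrow{\psi s_F}y_g\qquad(g\text{ idle}),$$
$$x_{\psi(g)}\xrightarrow{\psi s_0}x_g,\qquad y_{\psi(g)}\xrightarrow{\psi s_F'}y_g\qquad(g\text{ counting}).$$
It also has the steps $x_*\xrightarrow{\iota s_N}x_*$ and $y_*\xrightarrow{\iota s_0}y_*$, and the single transitions
$$x_g\xrightarrow{\sigma_f}y_g\ \ (1\le g\le m),\qquad x_1\xrightarrow{\zeta}x_*,\qquad y_1\xrightarrow{\zeta}y_*.$$
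Steps with the same target have the same tag and share their $p-1$ intermediate states. Thus $n=2p(4a+1)$.

Before $\zeta$, the faulty explanation pays for every step after the fault. After $\zeta$, the normal explanation pays for every step. Each phase alone can therefore remain ambiguous for about $C$ steps. The next proposition shows that the two phases together cannot remain ambiguous much longer.

**Proposition 4.** For $G_{a,h}$, we have $d^*(C)\le p(1+1/R)C+p+1$ for every $C$.

*Proof.* Take a normal and a faulty run with equal outputs and costs at most $C$. All attacks are substitutions, and the symbols of $O\cup\{\zeta\}$ can be neither altered nor forged. Hence the steps of the two runs are aligned.

The normal run cannot output $\gamma$ or $\gamma'$, and after its fault the faulty run cannot output $\beta$. So every tag completed after the fault is received as $s_0$.

If $\zeta$ does not occur, the faulty run pays at least $1$ for each step completed after the fault. There are then at most $C$ such steps.

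If $\zeta$ occurs, both runs have index $1$ just before it. The source index $\psi(g)$ of a step is determined by its target index $g$ and the received symbol $\psi$. Going backward, the runs therefore have equal indices throughout the period between the fault and $\zeta$.

Let $k_1$ steps of this period enter idle indices and $k_2$ enter counting indices. Let $k_3$ steps be completed after $\zeta$. The normal run pays at least $k_1+k_3$, and the faulty run pays at least $Rk_2$. Hence $k_1+k_2+k_3\le C+C/R$.

In either case, $\zeta$ and an unfinished step add at most $p$ events. The age is thus at most $p(1+1/R)C+p$, and the least-cost estimator detects every older fault. ∎

A diagnoser with few states cannot exploit this link between the two phases, because the relevant register is revealed only at the end of the first.

**Theorem 2.** Let $1\le\lambda<2$, $h=\lceil\log_2(6/(2-\lambda))\rceil$, and $a\ge1$. Both versions of $G_{a,h}$ are diagnosable for every budget. For both, every family of $(C,\lambda d^*(C)+o(C))$-diagnosers has
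$$\Omega\bigl(C^{(a+1)/(h+1)-1}\bigr)$$
states. The weighted version has $16a+4$ states and nine observable events. The unit-cost version has $2(2^h+1)(4a+1)$ states and eight observable events.

*Proof.* Diagnosability follows from Proposition 4. Put
$$\Lambda=R^2\Lambda_0,\qquad S=\lfloor(1-2/R)C\rfloor,\qquad T=\lfloor S/\Lambda\rfloor.$$
The choice of $h$ gives
$$\frac{2(1-2/R)}{1+1/R}=2-\frac{6}{R+1}>\lambda.$$
By Proposition 4, the given diagnoser therefore has delay at most $2pS$ for large $C$.

For each map $\varphi$, fix a factorization $\varphi=\psi_1\circ\dots\circ\psi_{\Lambda_0}$ over $O$, and define
$$\langle\varphi\rangle=\psi_1s_0\,\psi_2s_0\cdots\psi_{\Lambda_0}s_0\,(\iota s_0)^{\Lambda-\Lambda_0}.$$
Extend this encoding to words by concatenation. Among both the $x$-states and the $y$-states, there is a walk of $\Lambda$ steps with output $\langle\varphi\rangle$ from index $\varphi(g)$ to index $g$. Its last $\Lambda-\Lambda_0$ steps all enter index $g$.

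Given $w=\varphi_1\cdots\varphi_T$ and a register $g$, set $g_T=g$ and $g_{i-1}=\varphi_i(g_i)$. Exactly $\mathrm{val}_w(g)$ of the indices $g_1,\dots,g_T$ are counting. Concatenating the above walks gives a walk with output $\langle w\rangle$ that ends at index $g$. In this walk,

- at most $\Lambda\,\mathrm{val}_w(g)+\Lambda_0T$ steps enter counting indices, and
- at most $\Lambda\,(T-\mathrm{val}_w(g))+\Lambda_0T$ steps enter idle indices.

Reading $\langle\varphi\rangle$ as a single letter turns the diagnoser into a DFA over maps with the same states. Suppose that it has at most $c\,T^{(a+1)/(h+1)-1}$ states, where $c$ comes from Proposition 3 with $\eta=R^{-2}$. Let $g,w,w'$ be given by that proposition, and choose a map $\chi$ with $\chi(1)=g$. The strings
$$\omega=\langle w\chi\rangle\,\zeta\,(\iota s_0)^S,\qquad \omega'=\langle w'\chi\rangle\,\zeta\,(\iota s_0)^S$$
lead the diagnoser to the same state.

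The string $\omega$ is the output of a normal run that follows the walk for $w$ to $x_g$, continues to $x_1$, and moves to $x_*$. This run pays only for steps that enter idle indices and for steps at $x_*$. Since $T-\mathrm{val}_w(g)\le T/R$, its cost is at most
$$\Lambda T\Bigl(\frac1R+\frac1{R^2}\Bigr)+\Lambda+S\ \le\ \Bigl(1-\frac1R+\frac1{R^2}\Bigr)C+\Lambda.$$

The string $\omega'$ is the output of a faulty run that begins with $\sigma_f$, follows the walk for $w'$ to $y_g$, continues to $y_1$, and moves to $y_*$. This run pays $1$ for entering an idle index, $R$ for entering a counting index, and nothing at $y_*$. Since $\mathrm{val}_{w'}(g)\le T/R^2$, its cost is at most
$$\Lambda T+R\cdot\frac{2\Lambda T}{R^2}+R\Lambda\ \le\ \Bigl(1-\frac4{R^2}\Bigr)C+R\Lambda.$$
Its age is at least $p\bigl(\Lambda(T+1)+S\bigr)\ge2pS$.

For large $C$, both costs are at most $C$. The diagnoser must then reject $\omega$ and accept $\omega'$, which is a contradiction. Since $T=\Theta(C)$, the theorem follows. ∎

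To summarize, consider a plant and a cost table that are diagnosable for every budget. Define their *memory exponent at factor $\lambda$* as the infimum of all $k$ for which there are $(C,\lambda d^*(C)+O(1))$-diagnosers with $O(C^k)$ states. Let $E(n,\lambda)$ be the supremum of this exponent over all such plants with at most $n$ states and all their cost tables.

**Corollary 1.** Let $n\ge2$. If $\lambda\ge2$, then $E(n,\lambda)=1$. If $1\le\lambda<2$, then
$$\frac{n}{16\log_2\bigl(24/(2-\lambda)\bigr)}-2\ \le\ E(n,\lambda)\ \le\ n.$$

*Proof.* For $\lambda\ge2$, Theorem 1 gives the upper bound, and Proposition 2 applied to Example 1 gives the lower bound.

For $\lambda<2$, the least-cost estimator gives the upper bound. The lower bound is trivial if $n<20$. Otherwise, apply the weighted version of Theorem 2 with $a=\lfloor(n-4)/16\rfloor$, and use $a+1\ge n/16-1$ and $h+1\le\log_2(24/(2-\lambda))$. ∎

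## VI. Conclusions

For plants that are diagnosable under every budget, we have determined the delay factor at which the cost counters of the least-cost estimator become dispensable. At twice the optimal delay, up to an additive constant, $\log_2C+O(1)$ bits suffice. At any fixed smaller factor, deterministic diagnosers need $\Theta(n\log C)$ bits in the worst case as $C$ grows. In that range, the estimator of [2] is optimal up to a constant factor in the number of bits. For metric cost tables, one counter already attains the optimal delay up to an additive constant.

Two quantitative questions remain open. The bounds in Corollary 1 differ by a factor logarithmic in $1/(2-\lambda)$, and we have not determined the true dependence on $\lambda$. We also do not know whether the memory exponent of a given plant is computable when $\lambda<2$.

## References

[1] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 40, no. 9, pp. 1555–1575, 1995.

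[2] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Error- and tamper-tolerant state estimation for discrete event systems under cost constraints," arXiv:2011.01371, 2020; *IEEE Transactions on Automatic Control*, pp. 6743–6750, 2023.

[3] T.-S. Yoo and S. Lafortune, "Polynomial-time verification of diagnosability of partially observed discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 47, no. 9, pp. 1491–1495, 2002.

[4] Y. Li, C. N. Hadjicostis, and N. Wu, "Tamper-tolerant diagnosability under bounded or unbounded attacks," in *Proceedings of the Workshop on Discrete Event Systems*, 2022.

[5] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Tamper-tolerant diagnosability analysis and tampering detectability in discrete event systems under cost constraints," *Automatica*, 2025.

[6] T. Ng, D. Rappaport, and K. Salomaa, "State complexity of neighbourhoods and approximate pattern matching," in *Proceedings of Developments in Language Theory*, 2015.

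[7] S. Haar, S. Haddad, T. Melliti, and S. Schwoon, "Optimal constructions for active diagnosis," *Journal of Computer and System Sciences*, vol. 83, 2017.

[8] M. Mohri, "Finite-state transducers in language and speech processing," *Computational Linguistics*, vol. 23, no. 2, pp. 269–311, 1997.

[9] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, "The white-box adversarial data stream model," arXiv:2204.09136, 2022.

[10] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.
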